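\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ob}{\bar O}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}

\title{Asymptotic Normality of the TMLE based on a Single Time-Series: a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one unit is followed over time, and that the law of each record given the past depends only on a context of fixed dimension. Van der Laan and Malenica proposed a targeted maximum likelihood estimator (TMLE) for time averages of context-specific causal parameters. Their main theorem asserts that it is asymptotically normal when the influence curves lie in a class with finite uniform entropy integral. We show that this is false as stated, already for fair coin flips and regression functions with one jump. We then prove the theorem, for the same estimator and the same entropy condition, under one added assumption on the dependence: given the data up to $k$ steps earlier, the current context and record have a bounded density with respect to a fixed probability measure. The proof is short. A few lines of convexity bound the martingale process by a constant multiple of the Rademacher process of an i.i.d.\ sample. The only results quoted are Dudley's inequality for independent signs and the martingale central limit theorem. The argument also covers adaptive designs whose treatment rule depends on the whole past.
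\end{abstract}

\section{Introduction}
\subsection{Motivation}

Inference about a single patient has to draw its replication from time. Van der Laan and Malenica \cite{vdLM} do this by treating each time point as an experiment in its own context, and averaging the context-specific effects. Their Theorem~1, the asymptotic normality of the TMLE of this average, justifies the confidence intervals in all of their applications.

The proof in \cite{vdLM} has three parts: an algebraic expansion, the asymptotic equicontinuity of a martingale process, and the martingale central limit theorem. The difficulty lies in the second part, their Lemma~1, for which the reader is referred to \cite{CZL}. Our aim is a simple proof that includes this part.

The printed statement cannot be proved, because it is false. The model lets the context be any fixed-dimensional function of the past, and one real number can store the entire treatment history. In Section~\ref{sec:counter} we use this to construct a TMLE that meets every hypothesis of the theorem, and whose error multiplied by $\sqrt N$ tends to infinity.

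What we prove is therefore a corrected theorem. It adds one condition on the dependence, C0 below. It also makes explicit the centring and the Lindeberg condition that the appeal to the martingale central limit theorem in \cite{vdLM} presupposes. The estimator and the entropy condition are unchanged. The consistency condition still requires no rate, and the limit of the estimator may still be misspecified.

The proof rests on one observation. If $\psi$ is convex and nonnegative with $\psi(0)=0$, and two probability measures satisfy $m\le K\nu$, then for every bounded vector-valued function $v$
\begin{equation}\label{eq:idea}
\int\psi(v)\,dm\ \le\ K\int\psi(v)\,d\nu\ \le\ \int\psi(Kv)\,d\nu .
\end{equation}
A bound on a density can thus be exchanged for a change of scale. Over $N$ time points the density bounds would multiply to $K^N$, whereas the common scale $K$ factors out of the sum. The classical symmetrization inequality therefore holds for the time-series up to a constant, and all chaining can be done on an i.i.d.\ sample.

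\subsection{Brief review of relevant literature}

Chambaz, Zheng and van der Laan \cite{CZL} develop a martingale maximal inequality under uniform entropy for sequential trials. In those trials each subject brings fresh i.i.d.\ covariates, and only the assignment of a binary treatment adapts. The law of a new record is then at most twice its law under balanced randomization. The general model of \cite{vdLM} has no such property.

Later work uses other measures of complexity. Malenica, Bibaut and van der Laan \cite{MBL} study a single time-series under a bracketing entropy adapted to martingales, building on the maximal inequality of van Handel \cite{vH}. Bibaut et al.\ \cite{BPVDL} combine bracketing with weak dependence and convergence in supremum norm. Zhang and van der Laan \cite{ZL} use entropy in supremum norm. These arguments rest on chaining for dependent data, and their hypotheses differ from ours. For time-homogeneous Markov chains one can instead use regeneration \cite{Lev}. Our proof of the main theorem uses no martingale chaining, brackets, mixing, regeneration or coupling.

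Bounded conditional densities are the standard assumption of smoothed online learning, and the closest antecedents of our Lemma~\ref{lem:sym} come from that field. The coupling of Haghtalab, Roughgarden and Shetty \cite{HRS}, extended by Block et al.\ \cite{BDGR}, embeds $N$ dependent points in about $KN\log N$ independent ones. It bounds the martingale process by the Rademacher complexity of the larger sample \cite{BRS}, and the relaxation in \cite{BDGR} makes such a comparison one time point at a time. The resulting factor $\sqrt{\log N}$ is too large for equicontinuity. Inequality \eqref{eq:idea} removes both the logarithm and the coupling, at the price of a worse dependence on $K$. We have not seen it used in this way.

The other devices are known. Term-by-term replacement inside a convex function is classical; see \cite{KW}. Step~1 of the proof of Lemma~\ref{lem:equi} is the usual proof of the uniform entropy Donsker theorem \cite[Theorem~2.5.2]{VW}, and Step~3 uses the exponential supermartingale behind Freedman's inequality \cite{Fr}. The expansion of the TMLE is that of \cite{vdLM}. Our counterexample adapts the binary search that makes thresholds unlearnable online \cite{Lit} and defeats uniform martingale laws of large numbers \cite{RST}.

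\subsection{Overview of the article}

Section~\ref{sec:setup} recalls the estimation problem. Section~\ref{sec:main} proves the corrected theorem and then discusses the added condition. Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:adapt} treats adaptive designs. Section~\ref{sec:disc} is a discussion.

\section{General formulation for averages of context-specific parameters}\label{sec:setup}

In this section we collect what we need from \cite{vdLM}.

\subsection{Statistical estimation problem}

\noindent{\bf Data and model:}
We observe Euclidean records $O(1),\dots,O(N)$. Write $\Ob(t)=(O(1),\dots,O(t))$, which is empty for $t\le0$. The law of $O(t)$ given $\Ob(t-1)$ is $P_{\theta,C_o(t)}$, where the context $C_o(t)$ is a fixed-dimensional function of $\Ob(t-1)$, and $\theta\in\Theta$ has true value $\theta_0$. Put $Z_t=(C_o(t),O(t))$ and
\[
P_tf=\int f(C_o(t),o)\,dP_{\theta_0,C_o(t)}(o),\qquad
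M_N(f)=\frac1N\sum_{t=1}^N\{f(Z_t)-P_tf\},
\]
and let $\|f\|_N^2=N^{-1}\sum_{t=1}^NP_tf^2$. For a data-dependent $f_N$, these quantities are computed for fixed $f$ and then evaluated at $f=f_N$.

\medskip
\noindent{\bf Target parameter:}
Each context has a parameter $\Psi_{C_o(t)}(\theta)$, with canonical gradient $D^*(\theta)(C_o(t),\cdot)$. The target is $\bar\Psi(\theta_0)$, where $\bar\Psi(\theta)=N^{-1}\sum_t\Psi_{C_o(t)}(\theta)$. The second order remainder is defined by the identity
\begin{equation}\label{eq:rem}
\Psi_{C_o(t)}(\theta)-\Psi_{C_o(t)}(\theta_0)=-P_tD^*(\theta)+R_{2,C_o(t)}(\theta,\theta_0).
\end{equation}

\subsection{Defining the TMLE}

An initial estimator $\theta_N$ is updated by minimizing an empirical loss along a least favorable submodel, once or repeatedly. The result is $\theta_N^*$, and the TMLE is $\bar\Psi(\theta_N^*)$. The analysis uses only the score equation
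\begin{equation}\label{eq:score}
\frac1N\sum_{t=1}^ND^*(\theta_N^*)(Z_t)=o_P(N^{-1/2}).
\end{equation}

\section{Analysis of the TMLE}\label{sec:main}

In this section we prove a symmetrization inequality, deduce equicontinuity from it, and obtain the theorem.

\medskip
\noindent{\bf Entropy condition:}
Let $\mathcal N(u,\F,L^2(P))$ be the number of open balls of radius $u$ needed to cover $\F$. The condition of \cite{vdLM} is that $\F\subset L^2(P)$ for every probability measure $P$, and
\begin{equation}\label{eq:ent}
\int_0^1\sqrt{\log n(u)}\,du<\infty,\qquad n(u)=\sup_P\mathcal N(u,\F,L^2(P)).
\end{equation}
In $n(u)$ we take the centres in $\F$, which does not affect \eqref{eq:ent}. Such a class is uniformly bounded: if $|f_j(z_j)|\ge2^j$ for all $j\ge1$, then $\F$ is unbounded in $L^2(\sum_j2^{-j}\delta_{z_j})$ and has no finite cover. To make suprema measurable, we adopt the usual convention that each class has a countable subclass of which every member is a pointwise sequential limit. For a signed measure $\lambda$ we write $\lambda h=\int h\,d\lambda$ and $\|\lambda\|_\Hc=\sup_{h\in\Hc}|\lambda h|$.

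\medskip
\noindent{\bf Results quoted:}
Let $\eta_1,\eta_2,\dots$ be independent fair signs. \emph{Dudley's inequality} \cite[Corollary~2.2.8]{VW} states that if $\nu_N$ is the empirical measure of fixed points $x_1,\dots,x_N$, if $0\in\Hc$, and if $s^2=\sup_{h\in\Hc}\nu_Nh^2$, then
\[
E\sup_{h\in\Hc}\Big|\frac1{\sqrt N}\sum_{t=1}^N\eta_th(x_t)\Big|\le c_0\int_0^s\sqrt{\log\mathcal N(u,\Hc,L^2(\nu_N))}\,du
\]
for a universal constant $c_0$. The \emph{martingale central limit theorem} \cite[Corollary~3.1 and Theorem~2.23]{HH} concerns square integrable martingale differences $\xi_t$ such that, for a constant $\sigma_0^2$ and every $a>0$,
\begin{equation}\label{eq:clt}
\frac1N\sum_{t=1}^NE[\xi_t^2\mid\Ob(t-1)]\to_p\sigma_0^2,\qquad
\frac1N\sum_{t=1}^NE[\xi_t^2I(|\xi_t|>a\sqrt N)\mid\Ob(t-1)]\to_p0 .
\end{equation}
It states that $N^{-1/2}\sum_t\xi_t\Rightarrow N(0,\sigma_0^2)$ and $N^{-1}\sum_t\xi_t^2\to_p\sigma_0^2$.

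\medskip
\noindent{\bf Domination:}
Let $\mu_t$ be a random probability measure on a Euclidean set, determined by $\Ob(t)$. The cases needed for the main theorem are $\delta_{Z_t}$ and $P_t$. We consider the condition
\begin{equation}\label{eq:dom}
m_t\equiv E[\mu_t\mid\Ob(t-k)]\le K\nu\quad\text{a.s.},
\end{equation}
where the integer $k\ge1$, the constant $K\ge1$ and the probability measure $\nu$ are fixed. Let $X_1,X_2,\dots$ be i.i.d.\ from $\nu$, with this sample, the signs and the data mutually independent. Put
\[
\mathcal R_N(\Hc)=E\sup_{h\in\Hc}\Big|\sum_{t=1}^N\eta_th(X_t)\Big|.
\]

\begin{lemma}[Symmetrization under domination]\label{lem:sym}
If \eqref{eq:dom} holds for all $t\le N$, then every uniformly bounded class $\Hc$ satisfies
\[
E\Big\|\sum_{t=1}^N(\mu_t-m_t)\Big\|_\Hc\le2kK\,\mathcal R_N(\Hc).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may take $\Hc$ finite. Give $\mathbb R^\Hc$ the maximum norm, and put
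\[
v(x)=(h(x))_{h\in\Hc},\qquad\Delta_t=\mu_tv-m_tv,\qquad\tilde\Delta_t=2K\eta_tv(X_t).
\]
Let $\varphi:\mathbb R^\Hc\to\mathbb R$ be convex. Then $\psi(y)=\frac12\{\varphi(y)+\varphi(-y)\}-\varphi(0)$ is convex and nonnegative, and $\psi(0)=0$. We use Jensen's inequality, then the fact that $v(x)-v(x')$ is the midpoint of $2v(x)$ and $-2v(x')$, and then \eqref{eq:idea}:
\begin{equation}\label{eq:step}
\begin{aligned}
E[\varphi(\Delta_t)\mid\Ob(t-k)]
&\le\iint\varphi(v(x)-v(x'))\,dm_t(x)\,dm_t(x')\\
&\le\varphi(0)+m_t\psi(2v)\\
&\le\varphi(0)+\nu\psi(2Kv)\ =\ E\varphi(\tilde\Delta_t).
\end{aligned}
\end{equation}
Let $t_1<\dots<t_r$ be the times up to $N$ in one residue class modulo $k$. Apply \eqref{eq:step} at time $t_i$ to
\[
\varphi(y)=\tilde E\Big\|\sum_{j<i}\Delta_{t_j}+y+\sum_{j>i}\tilde\Delta_{t_j}\Big\|,
\]
where $\tilde E$ integrates over the signs and the $X_t$ only. This is allowed because $\varphi$ is convex and is determined by $\Ob(t_i-k)$. It shows that replacing $\Delta_{t_i}$ by $\tilde\Delta_{t_i}$, for $i=r,\dots,1$ in turn, never decreases the expected norm of the sum. Hence $E\|\sum_i\Delta_{t_i}\|\le2K\mathcal R_r(\Hc)$, and $\mathcal R_r\le\mathcal R_N$ by Jensen's inequality. Now add the $k$ residue classes.
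\end{proof}

For general $\mu_t$, write $\bar\mu_t=E[\mu_t\mid\Ob(t-1)]$ and
\[
M_N(f)=\frac1N\sum_{t=1}^N(\mu_t-\bar\mu_t)f,\qquad
\|f\|_N^2=\frac1N\sum_{t=1}^NE[(\mu_tf)^2\mid\Ob(t-1)].
\]
For $\mu_t=\delta_{Z_t}$ these are the quantities of Section~\ref{sec:setup}, and the next lemma is Lemma~1 of \cite{vdLM} with \eqref{eq:dom} added.

\begin{lemma}[Asymptotic equicontinuity]\label{lem:equi}
Suppose that \eqref{eq:dom} holds for all $t>k$ and that $\F$ satisfies \eqref{eq:ent}. Let $f^*\in\F$, and let $f_N\in\F$ with probability tending to one. If $\|f_N-f^*\|_N\to_p0$, then $M_N(f_N)-M_N(f^*)=o_P(N^{-1/2})$.
\end{lemma}

\begin{proof}
After translating and rescaling, $f^*=0$ and $|f|\le1/2$ for all $f\in\F$. Replacing $\mu_1,\dots,\mu_k$ by $\nu$ changes $M_N(f)$ and $\|f\|_N^2$ by $O(1/N)$, uniformly on $\F$, so we may assume \eqref{eq:dom} for all $t$. Put
\[
J(s)=\int_0^s\sqrt{\log(2n(u)/u)}\,du,\qquad0\le s\le1 .
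\]
By \eqref{eq:ent}, $J$ is finite and continuous, with $J(0)=0$. Fix $\delta\in(0,1)$ and let
\[
\Hc=\{f-g:\ f,g\in\F,\ \nu(f-g)^2<\delta^2\},\qquad\Hc^2=\{h^2:h\in\Hc\}.
\]

\emph{Step 1: the i.i.d.\ sample.}
In any $L^2(P)$, both $\Hc$ and $\Hc^2$ are covered by $n(u/4)^2$ balls of radius $u$. Dudley's inequality, conditionally on the $X_t$, gives a universal $c$ such that
\[
\mathcal R_N(\Hc^2)\le c\sqrt N\,J(1),\qquad\mathcal R_N(\Hc)\le c\sqrt N\,EJ(s_N),
\]
where $s_N^2=\sup_{h\in\Hc}N^{-1}\sum_th^2(X_t)\le1$. Lemma~\ref{lem:sym}, applied to the sample $X_t$ itself with $k=K=1$, and the first bound give $s_N^2\le\delta^2+o_P(1)$. Hence $\limsup_N\mathcal R_N(\Hc)/\sqrt N\le cJ(\delta)$.

\emph{Step 2: transfer to the time-series.}
Both $\mu_t$ and $\bar\mu_t$ have conditional mean $m_t$ given $\Ob(t-k)$. Applying Lemma~\ref{lem:sym} to each of them gives
\begin{equation}\label{eq:osc}
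\limsup_NE\sup_{h\in\Hc}\sqrt N|M_N(h)|\le4ckKJ(\delta).
\end{equation}
Since $(\mu_th)^2\le\mu_th^2$, applying it to $\bar\mu_t$ and $\Hc^2$ gives
\begin{equation}\label{eq:norm}
\sup_{h\in\Hc}\|h\|_N^2\le\sup_{h\in\Hc}\frac1N\sum_tm_th^2+\frac1N\Big\|\sum_t(\bar\mu_t-m_t)\Big\|_{\Hc^2}\le K\delta^2+o_P(1).
\end{equation}

\emph{Step 3: one finite net.}
Let $\G\subset\F$ be the centres of a cover of $\F$ by at most $n(\delta)$ balls of radius $\delta$ in $L^2(\nu)$. Define $\lambda>0$ by $\lambda^2\delta^2=\log(2n(\delta)/\delta)$. The integrand of $J$ is nonincreasing, so $\lambda\delta^2\le J(\delta)$. For $g\in\G$ we have $|(\mu_t-\bar\mu_t)g|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives, for $N\ge\lambda^2$,
\[
E\exp\{\pm\lambda\sqrt NM_N(g)-\lambda^2\|g\|_N^2\}\le1 .
\]
By Markov's inequality, outside an event of probability at most $2n(\delta)e^{-\lambda^2\delta^2}=\delta$,
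\begin{equation}\label{eq:net}
\sqrt N|M_N(g)|\le\lambda(\delta^2+\|g\|_N^2)\quad\text{for all }g\in\G .
\end{equation}

When $f_N\in\F$, write $f_N=g_N+h_N$ with $g_N\in\G$ and $h_N\in\Hc$. By \eqref{eq:norm} and $\|f_N\|_N\to_p0$, we have $\|g_N\|_N^2\le2K\delta^2$ with probability tending to one. In that case the right side of \eqref{eq:net} at $g_N$ is at most $(1+2K)J(\delta)$. Bounding $M_N(h_N)$ by \eqref{eq:osc}, we obtain for every $a>0$
\[
\limsup_NP\big\{\sqrt N|M_N(f_N)|>(1+2K)J(\delta)+a\big\}\le\delta+4ckKJ(\delta)/a .
\]
Let $\delta\to0$.
\end{proof}

We can now state the conditions of the theorem.
\begin{enumerate}
\item[C0.] There are $k$, $K$ and a probability measure $\nu$ such that $P(Z_t\in\cdot\mid\Ob(t-k))\le K\nu$ a.s.\ for all $t>k$.
\item[C1.] A class $\F$ satisfying \eqref{eq:ent} contains $D^*(\theta_N^*)$ with probability tending to one.
\item[C2.] For some $\theta^*$ with $D^*(\theta^*)\in\F$, we have $\|D^*(\theta_N^*)-D^*(\theta^*)\|_N\to_p0$.
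\item[C3.] For some function $f_1$, we have $N^{-1}\sum_tR_{2,C_o(t)}(\theta_N^*,\theta_0)=M_N(f_1)+o_P(N^{-1/2})$.
\item[C4.] With $\bar f=D^*(\theta^*)+f_1$, the differences $\xi_t=\bar f(Z_t)-P_t\bar f$ are square integrable and satisfy \eqref{eq:clt}.
\end{enumerate}

\begin{theorem}[Asymptotic normality of the TMLE]\label{thm:main}
If $\theta_N^*$ satisfies \eqref{eq:score} and C0--C4 hold, then
\[
\sqrt N\{\bar\Psi(\theta_N^*)-\bar\Psi(\theta_0)\}\Rightarrow N(0,\sigma_0^2),
\]
and $\sigma_0^2$ is the limit in probability of $N^{-1}\sum_t\xi_t^2$.
\end{theorem}

\begin{proof}
Average \eqref{eq:rem} over $t$ at $\theta=\theta_N^*$, and use \eqref{eq:score} and C3. This gives
\[
\bar\Psi(\theta_N^*)-\bar\Psi(\theta_0)=M_N(D^*(\theta_N^*))+M_N(f_1)+o_P(N^{-1/2}).
\]
By C0--C2, Lemma~\ref{lem:equi} applies with $\mu_t=\delta_{Z_t}$, so we may replace $\theta_N^*$ by $\theta^*$ on the right. The right side becomes $N^{-1}\sum_t\xi_t+o_P(N^{-1/2})$. By C4, the martingale central limit theorem gives both conclusions.
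\end{proof}

\paragraph{Remark:}
Conditions C1--C3 are those of \cite{vdLM}, except that we do not need $R_{2,C_o(t)}(\theta^*,\theta_0)=0$. Their C4 reads $N^{-1}\sum_tP_t\bar f^2\to\sigma_0^2$. This is the first half of \eqref{eq:clt} when $P_t\bar f=0$, and it has to be read with this centring, since adding a constant to $f_1$ preserves C3 but changes $P_t\bar f^2$. The second half of \eqref{eq:clt} is automatic when $f_1$ is bounded, and in particular when $f_1=0$.

\subsection{Time-series that satisfy C0}\label{sec:examples}

Condition C0 always holds if the $Z_t$ range over a finite set. More generally, suppose that the law of $O(t)$ given the past is at most $L\rho$ for a fixed probability measure $\rho$. Then the law of $(O(t-p),\dots,O(t))$ given $\Ob(t-p-1)$ is at most $L^{p+1}\rho^{\otimes(p+1)}$. So C0 holds, with $k=p+1$ and $K=L^{p+1}$, whenever $C_o(t)$ is a fixed function of the last $p$ records. No stationarity and no lower bound on the densities is needed.

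The bound $L\rho$ holds in every simulation of \cite[Section~7]{vdLM}, where each variable is either finite-valued or normal with unit variance and bounded conditional mean.

\subsection{Random density bounds}\label{sec:random}

This subsection is an extension and is not used elsewhere. We show that Lemma~\ref{lem:equi} and Theorem~\ref{thm:main} remain true if $K$ is replaced by positive integers $K_t$, determined by $\Ob(t-k)$, with $N^{-1}\sum_{t\le N}K_t=O_P(1)$.

This admits stationary Gaussian autoregressions with nonsingular noise, with the last $p$ records as context. There $Z_t\in\mathbb R^d$ is normal given $\Ob(t-p-1)$, with a fixed covariance and a stationary Gaussian mean $b_t$. If $\nu$ has density proportional to $(1+|z|)^{-d-1}$, one can take $K_t$ of order $(1+|b_t|)^{d+1}$.

For the proof, fix an integer $K$. For each $N$, replace $\mu_t$ by $\nu$, and $K_t$ by $1$, at all $t\le N$ with $K_1+\dots+K_t>(K-1)N$. This event is determined by $\Ob(t-k)$. The probability that any replacement occurs is small, uniformly in $N$, when $K$ is large. We may therefore assume $\sum_{t\le N}K_t\le KN$. Then $N^{-1}\sum_tm_t\le K\nu$, and the proof of Lemma~\ref{lem:equi} applies once we have Lemma~\ref{lem:sym} with $4$ in place of $2$.

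As in the coupling of \cite{HRS,BDGR}, condition on $\Ob(t-k)$ and accept each of $X_1,\dots,X_{K_t}$ independently with probability $K_t^{-1}(dm_t/d\nu)(X_i)$. Some point is accepted with probability $1-(1-1/K_t)^{K_t}\ge1/2$, and the first accepted point then has law $m_t$. Averaging over the signs of all other points gives
\[
\tilde E\varphi\Big(4\sum_{i\le K_t}\eta_iv(X_i)\Big)\ge\varphi(0)+\tfrac12m_t\psi(4v)\ge\varphi(0)+m_t\psi(2v).
\]
This replaces the last line of \eqref{eq:step}. With $\Phi_j(y)=\tilde E\|y+4\sum_{i\le j}\eta_iv(X_i)\|$, it shows that
\[
E\,\Phi_{KN-K_{t_1}-\dots-K_{t_i}}(\Delta_{t_1}+\dots+\Delta_{t_i})
\]
is nonincreasing in $i=0,\dots,r$. Since $\Phi_j(y)\ge\|y\|$, we get $E\|\sum_i\Delta_{t_i}\|\le4\mathcal R_{KN}(\Hc)\le4K\mathcal R_N(\Hc)$, as required.

\section{A counterexample for a single time-point intervention}\label{sec:counter}

In this section we show that C0 cannot simply be dropped. The target is the treatment-specific mean of \cite[Section~4]{vdLM}.

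\subsection{Statistical formulation}

\noindent{\bf Data:}
Let $O(t)=(A(t),Y(t))\in\{0,1\}^2$, and define a context in $(0,1)$ by
\[
C_o(1)=\tfrac12,\qquad C_o(t+1)=C_o(t)+(2A(t)-1)2^{-t-1}.
\]
Each step is longer than any finite sum of later steps. Hence, for $t\le N$,
\begin{equation}\label{eq:search}
C_o(t)\ge C_o(N+1)\quad\text{if and only if}\quad A(t)=0 .
\end{equation}

\noindent{\bf Statistical model:}
Given the past, $A(t)$ is a fair coin. The outcome $Y(t)$ has conditional mean $1/2$ if $A(t)=0$, and $\theta(C_o(t))$ if $A(t)=1$. The parameter space consists of the step functions
\[
\theta(c)=\alpha I(c<\tau)+\beta I(c\ge\tau),\qquad\alpha,\beta\in(0,1),\quad\tau\in[0,1].
\]
The truth is $\theta_0\equiv1/2$, so all the $A(t)$ and $Y(t)$ are independent fair coins.

\medskip
\noindent{\bf Target parameter:}
Let $\Psi_c(\theta)=\theta(c)$. Its canonical gradient is $D^*(\theta)(c,a,y)=2a\{y-\theta(c)\}$. Since $P_tD^*(\theta)=1/2-\theta(C_o(t))$, the remainder in \eqref{eq:rem} vanishes identically.

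\subsection{Defining the TMLE}

Let $\bar Y_N$ be the average outcome at the treated times. Take the initial estimator
\[
\theta_N(c)=\bar Y_N+N^{-1/3}I\{c\ge C_o(N+1)\}.
\]
It is well defined and lies in $\Theta$ with probability tending to one, and we work on that event. By \eqref{eq:search},
\begin{equation}\label{eq:fit}
\theta_N(C_o(t))=\bar Y_N+N^{-1/3}\{1-A(t)\},\qquad t\le N.
\end{equation}
Therefore $\sum_tD^*(\theta_N)(Z_t)=2\sum_tA(t)\{Y(t)-\bar Y_N\}=0$. The submodel of \cite{vdLM} is $\logit\theta_{N,\epsilon}=\logit\theta_N+2\epsilon$. Along it the log-likelihood loss is strictly convex and has derivative zero at $\epsilon=0$. So $\theta_N^*=\theta_N$.

\subsection{Analysis of the TMLE}

\begin{theorem}[Failure without a dependence condition]\label{thm:counter}
This TMLE satisfies all hypotheses of Theorem~1 of \cite{vdLM}, as well as C1--C4 above. Nevertheless $\sqrt N\{\bar\Psi(\theta_N^*)-\bar\Psi(\theta_0)\}\to_p+\infty$.
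\end{theorem}

\begin{proof}
The squared $L^2(P)$ distance between $I(c\ge\tau)$ and $I(c\ge\tau')$ is $|P(c\ge\tau)-P(c\ge\tau')|$. So these indicators are covered by $O(u^{-2})$ balls of radius $u$, uniformly in $P$. Adding grids for $\alpha$ and $\beta$ gives $n(u)=O(u^{-4})$ for $\F=\{D^*(\theta):\theta\in\Theta\}$. Rational $\alpha,\beta,\tau$ supply the countable subclass. This proves C1.

Since $\sup_c|\theta_N^*(c)-1/2|=O_P(N^{-1/3})$, C2 holds with $\theta^*=\theta_0$. The remainder vanishes, so C3 holds with $f_1=0$. The function $\bar f=D^*(\theta_0)$ is bounded, with $P_t\bar f=0$ and $P_t\bar f^2=1/2$, so both forms of C4 hold. Finally, by \eqref{eq:fit},
\[
\sqrt N\{\bar\Psi(\theta_N^*)-\bar\Psi(\theta_0)\}=\sqrt N(\bar Y_N-\tfrac12)+N^{1/6}\cdot\frac1N\sum_{t=1}^N\{1-A(t)\}.
\]
The first term is $O_P(1)$, and the average in the second tends to $1/2$.
\end{proof}

The other steps in the proof of Theorem~\ref{thm:main} are valid in this example, so Lemma~1 of \cite{vdLM} is also false as stated. The functions $2a\{y-\theta(c)\}$ on $[0,1]^3$ are c\`adl\`ag with uniformly bounded sectional variation norm. Restricting to that class, as the applications in \cite{vdLM} do, therefore does not remove the problem.

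\section{Adaptive design within a single time-series}\label{sec:adapt}

In the adaptive design of \cite[Section~6]{vdLM}, the context includes a current estimate of the optimal rule. That estimate depends on the whole past, so C0 may fail. In this section we show that only the covariates of the outcome regression need to be dominated.

\subsection{Statistical formulation and the TMLE}

Let $O(t)=(A(t),Y(t),W(t))$, with $A(t)\in\{0,1\}$ and $Y(t)\in[0,1]$. The recommended treatment $d_t$ and the known probability $g_t=P(A(t)=d_t\mid\Ob(t-1))$ are arbitrary functions of $C_o(t)$, with $g_t\ge\gamma>0$. For an outcome regression $\bar Q$, the parameter is $\Psi_{C_o(t)}(\bar Q)=\bar Q(C_o(t),d_t)$. Its gradient is
\[
D^*(\bar Q)(Z_t)=H_t\{Y(t)-\bar Q(C_o(t),A(t))\},\qquad H_t=I(A(t)=d_t)/g_t,
\]
and the remainder vanishes. Let $S(t)$ be a subvector of $C_o(t)$, and put
\[
\bar Q_{\ell,\epsilon}(C_o(t),a)=\expit\{\ell(S(t),a)+\epsilon I(a=d_t)/g_t\}.
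\]
The initial estimator is $\bar Q_{\ell_N,0}$. The update is $\bar Q_N^*=\bar Q_{\ell_N,\epsilon_N}$, where $\epsilon_N$ is chosen so that \eqref{eq:score} holds.

\subsection{Analysis of the TMLE}

We assume the following.
\begin{enumerate}
\item There are $k$, $K$ and a probability measure $\rho$ with $P(S(t)\in\cdot\mid\Ob(t-k))\le K\rho$ for all $t>k$.
\item There are a constant $B$ and a class $\mathcal L$ satisfying \eqref{eq:ent} such that $(\ell_N,\epsilon_N)\in\mathcal L\times[-B,B]$ with probability tending to one.
\item For some $(\ell^*,\epsilon^*)\in\mathcal L\times[-B,B]$ and $\bar f=D^*(\bar Q_{\ell^*,\epsilon^*})$, we have $\|D^*(\bar Q_N^*)-\bar f\|_N\to_p0$.
\item We have $N^{-1}\sum_t\{P_t\bar f^2-(P_t\bar f)^2\}\to_p\sigma_0^2$.
\end{enumerate}
Under the bound $L\rho$ of Section~\ref{sec:examples}, the first condition holds for any window $S(t)$ of recent records, however the design adapts.

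\begin{theorem}[Adaptive design]
Under these four conditions, $\sqrt N\{\bar\Psi(\bar Q_N^*)-\bar\Psi(\bar Q_0)\}\Rightarrow N(0,\sigma_0^2)$.
\end{theorem}

\begin{proof}
Let $U$ be uniform on $[0,1/\gamma]$. With the data held fixed, let $\mu_t$ be the law of $(I(U\le H_t),U,S(t),A(t))$. Then \eqref{eq:dom} holds for $t>k$ with constant $4K$, where $\nu$ is the product of $\rho$ and the uniform laws on the other three coordinates. Define
\[
f_{\ell,\epsilon}(i,u,s,a)=\frac i\gamma\,\frac{\partial}{\partial u}\big[u\expit\{\ell(s,a)+\epsilon u\}\big].
\]
This is a bounded Lipschitz function of $(\ell(s,a),\epsilon)$, with constants depending only on $B$ and $\gamma$. So the class of all $f_{\ell,\epsilon}$ with $(\ell,\epsilon)\in\mathcal L\times[-B,B]$ satisfies \eqref{eq:ent}. Integrating over $u$ from $0$ to $H_t$ gives
\[
D^*(\bar Q_{\ell,\epsilon})(Z_t)=H_tY(t)-\mu_tf_{\ell,\epsilon}.
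\]
The term $H_tY(t)$ cancels in differences. Hence the third condition is the consistency hypothesis of Lemma~\ref{lem:equi} for these $\mu_t$, and the conclusion of that lemma reads $M_N(D^*(\bar Q_N^*))-M_N(\bar f)=o_P(N^{-1/2})$ in the notation of Section~\ref{sec:setup}. Since $\bar f$ is bounded, the proof ends as for Theorem~\ref{thm:main}, with $f_1=0$.
\end{proof}

\section{Discussion}\label{sec:disc}

Uniform entropy measures a class on points that are chosen without knowledge of the noise. In a time-series, later contexts are built from earlier noise, and Theorem~\ref{thm:counter} shows that a single threshold can then recover all of it. A bound on the conditional density rules this out. Under such a bound, the dependence costs only the factor $kK$ in the symmetrization inequality.

We have not proved Theorem~1 of \cite{vdLM} for arbitrary contexts, and by Theorem~\ref{thm:counter} this is impossible. Condition C0 is sufficient but not necessary, as Sections~\ref{sec:random} and~\ref{sec:adapt} show. We do not know a characterization of the time-series for which Lemma~\ref{lem:equi} holds for every class satisfying \eqref{eq:ent}.

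\end{document}
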